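# The Prediction Cost of Tuning by Variable Selection Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kappa selection criterion of Sun, Wang and Fang (2013) chooses the smallest tuning parameter whose variable selection stability is within a tolerance $\alpha$ of the best. It predicts well in simulations. This article shows that it cannot have the usual prediction guarantee, of order $k\log p/n$ for $k$ informative variables among $p$. For the lasso with independent Gaussian covariates, its worst-case relative prediction error is asymptotically $4k/(\pi n\alpha^2)$ for moderately small $\alpha$, and $\frac43k(k-1)(2k-1)\log(1/\alpha)/n$ for very small $\alpha$. A polynomial cost is then shown to be unavoidable. For any selection method with $N$ tuning values, there is a sparse model at which every value with stability at least $1-\alpha$ and false discovery rate at most $1/4$ has error of order at least $(k/n)\min\{\alpha^{-2},k/\log N\}$. A construction attains this bound up to logarithmic factors.

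## 1. Introduction

A penalized regression is usually asked both to identify the informative variables and to predict new responses, and one tuning parameter governs both tasks. With $k$ informative variables among $p$, a suitably tuned lasso followed by least squares refitting has prediction error of order $k\log p/n$ (Belloni and Chernozhukov, 2013). The cross-validated lasso attains this order up to logarithmic factors (Chetverikov et al., 2021).

Another approach asks that the selected variables be reproducible across samples (Meinshausen and Bühlmann, 2010). Sun, Wang and Fang (2013), henceforth SWF, turned this into a tuning rule based on Cohen's kappa between half samples. Their theorems concern selection consistency, with a tolerance $\alpha_n\to0$ for fixed $p$ and $\alpha_n=o(1/p)$ for diverging $p$. Their simulations also show smaller prediction errors than those of cross validation and BIC in most settings. It is natural to ask whether the theory can be extended to prediction.

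It has been recognized that stability can favor underfitted models, and criteria that also use prediction error have been proposed (Fang et al., 2013; Nouraie and Muller, 2024). To our knowledge, the size of the loss has not been determined. The results of Yang (2005) and Leeb and Pötscher (2008) show that consistent selection makes $n$ times the maximal risk diverge, but the divergence can be arbitrarily slow. Sun and Melikechi (2026) bound the stability of a single selector under featurewise size and power constraints.

The closest lower bounds concern replicable algorithms (Impagliazzo et al., 2022). Hopkins et al. (2024) show that exact replication has a cost polynomial in the dimension, and Hopkins et al. (2024, 2025) also treat approximate replication. Those bounds assume that most values of a shared random seed give agreement. Tuning requires much less: one good value among $N$ is enough, and it may depend on the true model.

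This article makes three contributions. First, it finds the worst-case prediction error of the kappa-tuned lasso, with sharp constants in two regimes. At the tolerances that SWF require for diverging $p$, the error is cubic in $k$. Second, it proves a lower bound for every base selection method, which holds even if the tuning value is chosen by an oracle. Third, it shows that this bound is attainable up to logarithmic factors, so that nearly perfect stability has a quadratic cost in $k$.

Section 2 recalls the criterion. Section 3 treats the lasso and Section 4 treats arbitrary base methods. Section 5 is a short discussion, and all proofs are in the Appendix.

## 2. Penalized Regression and the Kappa Selection Criterion

Consider the linear model
$$
\mathbf y=\mathbf X\beta+\epsilon,
$$
where the $n$ rows of $\mathbf X$ are independent $N(0,I_p)$ vectors and $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $\mathbf X$. Let $\mathcal A_T=\{j:\beta_j\neq0\}$. For $2\le k\le p/2$, the parameter space is
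$$
\mathcal B_k=\{\beta:\ |\mathcal A_T|\le k,\ \max_j|\beta_j|\ge\sigma\}.
$$
The last condition keeps $\beta$ away from the null model, for which the kappa coefficient is not intended.

A base method $\Psi(\cdot;\lambda)$ maps a sample to an active set $\mathcal A\subset\{1,\dots,p\}$, possibly at random. For the lasso, $\mathcal A$ is the support of the minimizer of the mean squared residual plus $2\lambda\|\beta\|_1$. As in SWF, the final estimator $\hat\beta$ is the least squares fit on the active set, and its relative prediction error is
$$
RPE=E_{\mathbf x}(\mathbf x^T\hat\beta-\mathbf x^T\beta)^2/\sigma^2=\|\hat\beta-\beta\|^2/\sigma^2 .
$$

For sets $\mathcal A_1,\mathcal A_2$ of sizes $a_1,a_2$, Cohen's kappa can be written as
$$
1-\kappa(\mathcal A_1,\mathcal A_2)=\frac{|\mathcal A_1\triangle\mathcal A_2|}{a_1+a_2-2a_1a_2/p}. \tag{1}
$$
Following SWF, $\kappa=-1$ if both sets are empty or both are full. The denominator in (1) is at most $\min(a_1+a_2,p)$.

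**Definition 1** (SWF). The variable selection stability is $s(\Psi,\lambda,n)=E\,\kappa(\mathcal A_1,\mathcal A_2)$, where $\mathcal A_1$ and $\mathcal A_2$ come from independent runs of $\Psi(\cdot;\lambda)$ on independent samples of size $n$.

*Algorithm 1 (kappa selection criterion of SWF):*

*Step 1.* Draw $B$ independent random splits of the sample into two halves.

*Step 2.* For each $\lambda$ in a grid $\Lambda$, let $\hat s(\lambda)$ be the average over the splits of the kappa coefficient between the two half-sample active sets.

*Step 3.* Take the smallest $\hat\lambda\in\Lambda$ with $\hat s(\hat\lambda)\ge(1-\alpha)\max_\lambda\hat s(\lambda)$, and apply $\Psi(\cdot;\hat\lambda)$ to the full sample.

The quantities $k,p,\alpha,B$ and $\Lambda$ may all depend on $n$.

## 3. Worst-Case Prediction Error of the Kappa-Tuned Lasso

Two assumptions are used.

*Assumption 1*: The sample size $n$ is even, $p\le n^{1/5}$, and $1/n\le\alpha\le1/2$.

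*Assumption 2*: The grid $\Lambda\subset[\sigma/\sqrt n,\infty)$ is finite and meets every subinterval of $[\sigma/\sqrt n,\sigma]$ of length $\sigma/n$.

Assumption 1 allows fixed and diverging dimensions, in a range close to the range $p=o(n^{1/4})$ considered by SWF. Assumption 2 ensures that the results are not caused by a coarse grid.

We say that the worst-case RPE is *asymptotically $R_n$* if, for every $\delta\in(0,1)$,
$$
\sup_{\beta\in\mathcal B_k}P\big(RPE>(1+\delta)R_n\big)\to0
\quad\text{and}\quad
\sup_{\beta\in\mathcal B_k}P\big(RPE>(1-\delta)R_n\big)\to1 .
$$

**Theorem 1.** *Let the lasso be tuned by Algorithm 1 under Assumptions 1 and 2.*

*(a) Suppose $k=o(p)$ and $(\log n)^{12}/k\le\alpha\le(\log n)^{-2}$. For any $B\ge1$, the worst-case RPE is asymptotically*
$$
\frac{4k}{\pi n\alpha^2}.
$$

*(b) Suppose $\log(1/\alpha)/\log p\to\infty$ and $B\ge n^2$. The worst-case RPE is asymptotically*
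$$
\frac{4k(k-1)(2k-1)}{3n}\,\log\frac1\alpha .
$$

*(c) Suppose $(\log n)^{14}\le k=o(p)$ and $\alpha\le(\log n)^{12}/k$. For any $B\ge1$, $RPE=O_P(k^3(\log n)^2/n)$ uniformly over $\mathcal B_k$. Along some sequence $\beta\in\mathcal B_k$, $RPE\ge k^3(\log n)^{-24}/n$ with probability tending to one.*

In (a), the least favorable coefficients follow an exponential profile. Slightly more than a fraction $\alpha$ of the active variables is then borderline at each threshold, so the criterion keeps increasing $\lambda$.

Part (b) includes fixed $p$ with $\alpha_n\to0$. Its least favorable model has one dominant coefficient and $k-1$ others in arithmetic progression, spaced just under $\sqrt{8\log(1/\alpha)}$ standard errors apart. The lasso path contains the true model with probability tending to one, yet the criterion keeps only the dominant variable. This does not conflict with consistency at a fixed $\beta$, because these coefficients change with $n$.

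Part (c) shows that the cubic growth sets in near $\alpha=1/k$. It therefore applies at the tolerances $\alpha_n=o(1/p)$ in Theorem 2 of SWF.

## 4. Arbitrary Base Methods

The criterion can tune any selection method, so one might hope to remove the cost by replacing the lasso. This section determines how much can be gained.

### 4.1 A Lower Bound

The false discovery rate of $\Psi(\cdot;\lambda)$ is $E\big(|\mathcal A\setminus\mathcal A_T|/\max(|\mathcal A|,1)\big)$. A method is *nested* if its active set decreases with $\lambda$ on every sample.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge k$, let $\Psi$ be any method with $N\ge2$ tuning values, and suppose that*
$$
\rho=\min\Big\{\frac1\alpha,\sqrt{\frac{k}{\log N}}\Big\}\ge C .
$$
*Then there is $\beta\in\mathcal B_k$ at which every $\lambda$ with $s(\Psi,\lambda,n)\ge1-\alpha$ and false discovery rate at most $1/4$ satisfies*
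$$
P\big(RPE>c\,k\rho^2/n\big)>\tfrac12 .
$$
*For a nested method with any number of tuning values, the same holds with $N$ replaced by $k$.*

Theorem 2 is nonasymptotic, places no upper bound on $p$, and holds for every estimator supported on the active set. It concerns the population stability, so a better resampling scheme cannot avoid it.

Restrictions on both $N$ and the false discoveries are needed. If $\lambda$ may index all subsets, one value always returns $\mathcal A_T$. If false discoveries are unrestricted, the $p$ constant rules that each omit one variable are perfectly stable, and one of them omits no signal.

The proof shows that a single rule is stable and accurate on only an exponentially small fraction of a suitable family of models. Its conditioning argument is adapted from proofs of the parallel repetition theorem (Raz, 1998; Holenstein, 2009; Rao, 2011).

### 4.2 Attaining the Bound

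**Theorem 3.** *Under Assumption 1, with $\sigma$ known and $n$ large, there is a base method with at most $52k\log n$ tuning values such that, for every $\beta\in\mathcal B_k$:*

*(i) some $\lambda$ has $s(\Psi,\lambda,n)\ge1-\alpha$;*

*(ii) with probability at least $1-n^{-2}$, every $\lambda$ selects a subset of $\mathcal A_T$ and has*
$$
RPE\le C\,\frac kn\min\{\alpha^{-2},k\}(\log n)^4,
$$
*where $C$ is an absolute constant.*

For small $\alpha$, the construction perturbs the score of each subset instead of thresholding each variable. This is correlated sampling, as used by Raz (2011) and Kindler et al. (2008), and for replicability by Bun et al. (2023). The reduction to a short list of seeds follows the idea of Newman (1991).

Table 1 collects the three theorems. The lasso is near optimal when $\alpha\ge k^{-1/2}$, and it loses an avoidable factor of about $k$ when $\alpha\le1/k$.

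| | $\alpha\ge k^{-1/2}$ | $1/k\le\alpha\le k^{-1/2}$ | $\alpha\le1/k$ |
|---|---|---|---|
| Kappa-tuned lasso | $k/\alpha^2$ | $k/\alpha^2$ | $k^3$ |
| Best stable method, grid of polynomial size | $k/\alpha^2$ | $k^2$ | $k^2$ |
| No stability requirement | $k$ | $k$ | $k$ |

*Table 1: Worst-case $n\cdot RPE$ up to logarithmic factors, under the conditions of Theorems 1–3.*

## 5. Discussion

Selection consistency and selection stability have different costs. The first is compatible with prediction error within logarithmic factors of $k/n$. The second, at tolerance $\alpha$, multiplies that error by about $\min(\alpha^{-2},k)$ for the best method and by about $\min(\alpha^{-2},k^2)$ for the lasso. The insensitivity to $\alpha$ seen in the simulations of SWF therefore does not hold uniformly over sparse models.

Theorem 1 lets $\alpha$ tend to zero, so it does not give the exact error at the practical value $\alpha=0.1$. Theorems 2 and 3 differ by logarithmic factors. The method in Theorem 3 searches over all subsets, and we do not know whether a convex penalty can attain the quadratic rate.

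## Appendix A.

Take $\sigma=1$ by scaling, and write
$$
\ell=\log n,\qquad \eta=n^{-1/25},\qquad \mu=\sqrt n\beta,\qquad t=\sqrt n\lambda,\qquad Z=\mathbf X^T\epsilon/\sqrt n .
$$
Code the $b$-th split by signs $\xi^b_i=\pm1$, and put $W^b=n^{-1/2}\sum_i\xi_i^b\mathbf x_i\epsilon_i$. Given $\epsilon$ and the splits, these vectors are jointly normal and independent across coordinates. An event is *overwhelming* if its complement has probability $O(n^{-M})$ for every $M$. All estimates are uniform over $\mathcal B_k$.

The first lemma reduces the lasso to thresholding.

**Lemma 1.** *Under Assumption 1, the following event is overwhelming. For the full sample with $V=Z$, and for the halves of a given split with $V=Z\pm W^b$, we have $\|V\|_\infty\le\ell$ and the lasso active sets satisfy*
$$
\{j:|\mu_j+V_j|>t+\eta\}\subset\widehat{\mathcal A}_t\subset\{j:|\mu_j+V_j|>t-\eta\},\qquad 0<t\le n^{1/4}. \tag{2}
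$$
*Moreover, the full-sample refit on every set $\mathcal A$ satisfies*
$$
\|\mu_{\mathcal A^c}\|^2\le n\,RPE\le(1+o(1))\|\mu_{\mathcal A^c}\|^2+8\|Z_{\mathcal A}\|^2 . \tag{3}
$$

**Proof of Lemma 1:** Let $\hat\Sigma$ be the normalized Gram matrix of the sample concerned. By Bernstein's inequality, with overwhelming probability the entries of $\hat\Sigma-I$ are at most $\ell/\sqrt n$ in size, and the sample mean of the $\epsilon_i^2$ is $1+O(\ell/\sqrt n)$. Normal tails then give $\|V\|_\infty\le\ell$. The absolute row sums and operator norms of $\hat\Sigma-I$ and $\hat\Sigma^{-1}-I$ are at most $2n^{-3/10}\ell$.

Let $g$ be $\sqrt n$ times the lasso solution and $z\in[-1,1]^p$ its subgradient. The optimality conditions read $g=\mu+\hat\Sigma^{-1}(V-tz)$. Hence
$$
\|g+tz-\mu-V\|_\infty\le2n^{-3/10}\ell(\ell+t)\le\eta .
$$
Since $g_j\ne0$ exactly when $|g_j+tz_j|>t$, this proves (2). Inequality (3) follows from
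$$
\sqrt n(\hat\beta_{\mathcal A}-\beta_{\mathcal A})=\hat\Sigma_{\mathcal A\mathcal A}^{-1}(Z_{\mathcal A}+\hat\Sigma_{\mathcal A\mathcal A^c}\mu_{\mathcal A^c}). \qquad\blacksquare
$$

**Proof of Theorem 1:** Call a split *regular* if the event of Lemma 1 holds for it. By Markov's inequality, with probability tending to one the proportion of irregular splits is at most $n^{-2}$. We work on this event. Write $\hat t=\sqrt n\hat\lambda$, let $\widehat{\mathcal A}$ be the final active set, and put
$$
\operatorname{dist}(t)=\min_{j\le p}\big|t-|\mu_j|\big|,
$$
where the minimum includes the zero coefficients.

Suppose $t\le n^{1/4}$ and $\operatorname{dist}(t)\ge2\ell$. Both halves of a regular split then select $\{j:|\mu_j|>t\}$, which is neither empty nor full, so $\hat s(t)\ge1-2n^{-2}$. Such a grid point lies in every open subinterval of $[0,n^{1/4}]$ of length $5\ell$ that contains no $|\mu_j|$. Thus $[0,\hat t]$ contains no such interval. As at most $k-1$ nonzero $|\mu_j|$ are below $n^{1/4}$, we obtain
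$$
\hat t\le5k\ell,\qquad 1-\hat s(\hat t)\le\alpha+2n^{-2},\qquad 1-\hat s(t)>\alpha\ \text{ at grid points } t<\hat t. \tag{4}
$$

*Part (a), preliminaries.* Let $q_j(t)=P(|N(\mu_j,2)|>t)$, and let $q_0(t)$ be the same probability at mean zero. Put
$$
a(t)=\sum_{j=1}^pq_j(t),\qquad v(t)=\sum_{j=1}^pq_j(t)\big(1-q_j(t)\big).
$$
Given $\epsilon$ and a split, the $2p$ variables $Z_j\pm W_j^b$ are independent normals. With overwhelming probability their variances are $2+O(\ell/\sqrt n)$. For $t\ge1$, such a change of variance, or a shift of $t$ by $O(\eta)$, changes $q_j$ and $1-q_j$ by a factor $1+o(1)$ and an additive $O(n^{-2})$.

A sum of independent indicators with mean $m$ deviates by more than $m\ell^{-1/2}+\ell^2$ with probability at most $2e^{-c\ell^{3/2}}$. Apply this to the upper and lower bounds supplied by (2), with $t$ on a mesh of width $\eta$. We may then add to the definition of a regular split that, for $1\le t\le n^{1/4}$,
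$$
a_1,a_2=(1+o(1))a(t)+O(\ell^2),\qquad |\mathcal A_1\triangle\mathcal A_2|=(2+o(1))v(t)+O(\ell^2). \tag{5}
$$

Define $t_0$ by $|\mathcal A_T^c|q_0(t_0)=k$. Then $t_0\to\infty$, since $k=o(p)$. For $1\le t\le t_0$ we have $q_0(t)<1/2$, and hence $v(t)\ge a(t)/4\ge k/4$. By (1), (4) and (5), $\hat t>t_0$. Every selected noise variable therefore has $|Z_j|>t_0-\eta$, and the expected number of these is at most $k+o(1)$. It follows that
$$
\|Z_{\widehat{\mathcal A}}\|^2=O_P(k\ell^2). \tag{6}
$$

*Part (a), upper bound.* Put
$$
G(t)=\#\{j:|\mu_j|>t\},\qquad K=\ell^3/\alpha,\qquad T=\min\big\{\hat t,\ \inf\{t\ge0:G(t)\le K\}\big\}.
$$
For $\ell\le t<T-\ell$ we have $G(t+\ell)>K$ and $(1-o(1))G(t+\ell)\le a(t)\le k+1$. By (4), some regular split has $1-\kappa\ge\alpha-2n^{-2}$ at the nearest grid point. Since $k=o(p)$ and $\alpha K=\ell^3$, (1) and (5) give
$$
v(t)\ge(1-o(1))\,\alpha\,G(t+\ell). \tag{7}
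$$
If $\zeta,\zeta'$ are independent $N(\mu_j,2)$ variables, then
$$
\int_0^\infty q_j(1-q_j)\,dt=\tfrac12E\big||\zeta|-|\zeta'|\big|\le\tfrac12E|\zeta-\zeta'|=\sqrt{2/\pi}.
$$
Variables with $|\mu_j|\le u$ contribute negligibly beyond $u+\ell$, so $\int_{u+\ell}^\infty v\le\sqrt{2/\pi}\,G(u)+o(1)$.

Let $M(u)=\int_u^TG$, with $M(u)=0$ for $u\ge T$. Integrating (7), and using $G\ge1$ on $[0,T]$, yields
$$
M(u+2\ell)\le H\,G(u)\quad(0\le u\le T),\qquad H=(1+o(1))\frac{\sqrt{2/\pi}}{\alpha}. \tag{8}
$$
Taking $u=0$ gives $M(0)\le(H+2\ell)k$. Integrating (8) gives $\int_0^TM\le(H+2\ell)M(0)$. Therefore
$$
\sum_j\min(|\mu_j|,T)^2=2\int_0^TM\le2k(H+2\ell)^2=(1+o(1))\frac{4k}{\pi\alpha^2}. \tag{9}
$$

We next replace $T$ by $\hat t$. By (8), $G$ at least halves over every subinterval of $[0,T]$ of length $2H+2\ell$, so $T=O(\ell/\alpha)$. If $\hat t>T$, at most $K$ of the $|\mu_j|$ exceed $T$. The absence of gaps then gives $\hat t\le T+5(K+1)\ell$. Replacing $T$ by $\hat t$ in (9) thus adds at most
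$$
K\hat t^2=O(\ell^{11}/\alpha^3)=o(k/\alpha^2).
$$
Every omitted variable has $|\mu_j|\le\min(|\mu_j|,\hat t)+2\ell$ by (2). Since $\ell=o(1/\alpha)$, the upper bound follows from (3) and (6).

*Part (a), lower bound.* Fix $\delta>0$ and $L>0$, and let $h=(1+\delta)\alpha\sqrt{\pi/2}$. Take
$$
\mu_1=\sqrt n,\qquad \mu_j=h^{-1}\log(k/j)\quad(2\le j\le k),
$$
and all other coefficients zero. The number of $\mu_2,\dots,\mu_k$ in any interval of $[0,\infty)$ is within $O(1)$ of the integral of $khe^{-hx}$ over it.

Recall that $h\ell\to0$, $kh\to\infty$ and $t_0\to\infty$. Uniformly for $t_0\le t\le L/h$, the informative variables therefore contribute $(1+o(1))ke^{-ht}$ to $a(t)$. With $\Phi$ the standard normal distribution function, their contribution to $v(t)$ is
$$
(1+o(1))khe^{-ht}\int_{-\infty}^\infty\Phi(x/\sqrt2)\Phi(-x/\sqrt2)\,dx=(1+\delta+o(1))\,\alpha ke^{-ht}.
$$
The noise variables contribute to $v$ at least half as much as to $a$. Hence $v(t)/a(t)\ge(1+\delta-o(1))\alpha$ and $v(t)/\ell^2\to\infty$.

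By (1), (4) and (5), $\hat t>L/h$. All variables with $\mu_j\le L/h-2\ell$ are omitted, so
$$
n\,RPE\ge(1-o(1))\frac{k}{h^2}\int_0^Lx^2e^{-x}\,dx .
$$
Taking $L$ large and $\delta$ small proves (a).

*Part (b).* Fix $\delta\in(0,1/10)$, and put $D=\sqrt{8\log(1/\alpha)}$, $\gamma=\alpha^{\delta/4}$ and $Y=\mu+Z$. Here $p=\alpha^{-o(1)}$ and $\eta=o(\gamma)$. With probability tending to one,
$$
\|Z\|_\infty\le\delta D/10\qquad\text{and}\qquad\min_j|Y_j|\ge2\gamma .
$$
We consider $1\le t\le n^{1/4}$.

Suppose first that $\operatorname{dist}(t)\ge(1+\delta)D/2$. Both halves of a regular split with $\|W^b\|_\infty\le(1+\delta/2)D/2$ select $\{j:|\mu_j|>t\}$. The expected proportion of other splits is $O(p\alpha^{1+\delta})=o(\alpha)$. With probability tending to one, $\hat s(t)\ge1-\alpha$ at all such $t$.

To treat the opposite case, consider the intervals $I=[i\gamma,(i+1)\gamma]\subset[0,(1-\delta/2)D/2]$ with $i$ an integer. For large $n$, each has
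$$
P_I:=P(|N(0,1)|\in I)\ge\alpha^{1-\delta/2}.
$$
For $b\ne b'$, the pair $(W_j^b,W_j^{b'})$ is conditionally normal, with variances $n^{-1}\sum_i\epsilon_i^2$ and covariance $n^{-1}\sum_i\xi_i^b\xi_i^{b'}\epsilon_i^2$. By the hypergeometric and Bernstein tail bounds, this covariance matrix is $I_2+O(\ell/\sqrt n)$ with overwhelming probability. On $[-D,D]^2$ the density is then within a factor $1+O(\ell^2/\sqrt n)$ of the standard normal density.

The proportion of splits with $|W_j^b|\in I$ therefore has mean $(1+o(1))P_I$ and variance $O(P_I/B+P_I^2\ell^2/\sqrt n)$. We have $BP_I\ge n$, and there are at most $n^{1/10}$ pairs $(j,I)$. By Chebyshev's inequality, with probability tending to one all these proportions exceed $\alpha^{1-\delta/2}/2$.

Now suppose that $\operatorname{dist}(t)\le(1-\delta)D/2$, attained at $j$. By (2), the halves of a regular split disagree on $j$ whenever
$$
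\big||Y_j|-t\big|+\eta<|W_j^b|<|Y_j|+t-\eta .
$$
This range has length at least $3\gamma$ and starts below $(1-0.8\delta)D/2+\eta$, so it contains one of the intervals $I$. A disagreement gives $1-\kappa\ge1/p$. Hence
$$
1-\hat s(t)\ge(\alpha^{1-\delta/2}/2-n^{-2})/p>3\alpha .
$$

By (4), $\operatorname{dist}(\hat t)>(1-\delta)D/2$, and so $\widehat{\mathcal A}=\{j:|\mu_j|>\hat t\}\subset\mathcal A_T$. By the first case, consecutive values of $|\mu_j|$ below $\hat t$, starting from zero, differ by at most $(1+2\delta)D$. At most $k-1$ of them are nonzero, whence
$$
\|\mu_{\widehat{\mathcal A}^c}\|^2\le(1+2\delta)^2D^2\sum_{i=1}^{k-1}i^2 .
$$
Conversely, take $\mu_1=\sqrt n$ and $\mu_j=(j-1)(1-\delta)D$ for $2\le j\le k$. Every $t\le\mu_k$ has $\operatorname{dist}(t)\le(1-\delta)D/2$, so variables $2,\dots,k$ are all omitted. Finally, $\|Z_{\mathcal A_T}\|^2=O_P(k)$ and $D^2\sum_{i<k}i^2=\frac43k(k-1)(2k-1)\log(1/\alpha)$. Thus (3) proves (b).

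*Part (c).* The derivation of (6) still applies, so (2)–(4) give the upper bound. Decreasing $\alpha$ cannot decrease $\hat t$. Hence the variables omitted in the lower bound of (a), at tolerance $\ell^{12}/k$, remain omitted. As $4/\pi>1$, the lower bound follows. $\blacksquare$

The next lemma concerns a single, possibly randomized, rule that observes $Y\sim N(\nu,I_d)$ and returns a subset of the coordinates. Here $\nu\in\{0,\dots,r\}^d$ for an integer $r\ge2$. Let $\theta_j$ be the probability that $j$ is selected. Call $\nu$ *good* for the rule if
$$
\sum_{j:\nu_j=0}\theta_j\le0.3d,\qquad \sum_{j:\nu_j=r}(1-\theta_j)\le\frac d{1000},\qquad \sum_j\min(\theta_j,1-\theta_j)\le\frac d{1000r}. \tag{10}
$$

**Lemma 2.** *Draw the $\nu_j$ independently with probabilities $w_0=1/2$, $w_r=1/4$ and $w_i=1/(4(r-1))$ for $0<i<r$. For every rule, $\nu$ is good with probability at most $\exp(-10^{-8}d/r^2)$.*

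**Proof of Lemma 2:** Suppose this probability is $e^{-\Delta}>0$. Let $P$ be the joint law of $(\nu,Y)$, and let $Q$ be $P$ conditioned on $\nu$ being good. Then $KL(Q\|P)=\Delta$. Under $P$ the posterior of $\nu$ is a product, so the chain rule gives
$$
\sum_jE_Q\,KL\big(Q_{\nu_j\mid Y}\,\|\,P_{\nu_j\mid Y_j}\big)\le\Delta .
$$
Choose $j$ uniformly at random. By the inequalities of Pinsker and Jensen, the expected $\ell_1$ distance between these two posteriors is at most $\sqrt{2\Delta/d}$.

Condition on $j$ and on the other observations $Y_{-j}$. Write $Q(\nu_j=i\mid Y_{-j})=w_iu_i$, so that $\sum_iw_iu_i=1$. Given also $\nu_j=i$, the variable $Y_j$ still has the $N(i,1)$ density $\varphi_i$. Put $\bar u=\sum_iw_iu_i\varphi_i/\sum_iw_i\varphi_i$. The conditional expectation of the $\ell_1$ distance is
$$
\int\sum_iw_i\varphi_i\,|u_i-\bar u|\ \ge\ \frac1{8r}\sum_{i<r}|u_i-u_{i+1}|\int\min(\varphi_i,\varphi_{i+1})\ \ge\ \frac{\max_i|u_i-1|}{16r}.
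$$
Here we used $w_i\ge1/(4r)$ and $\int\min(\varphi_i,\varphi_{i+1})\ge1/2$. Call $(j,Y_{-j})$ *balanced* if every $u_i\ge0.9$. Markov's inequality gives
$$
Q(\text{not balanced})\le160r\sqrt{2\Delta/d}. \tag{11}
$$

Let $f_i$ be the probability that the rule selects $j$ when $Y_{-j}$ is held fixed and $Y_j\sim N(i,1)$. Then $|f_i-f_{i+1}|\le1/2$. A balanced pair falls into at least one of three cases.

1. If $f_0\ge3/4$, then $w_0u_0f_0\ge1/3$. By the first bound in (10), this case has probability at most $0.9$.

2. If $f_r\le3/4$, then $w_ru_r(1-f_r)\ge1/20$. By the second bound, this case has probability at most $0.02$.

3. Otherwise some $f_i$ lies in $[1/4,3/4]$, and so $\sum_iw_iu_i\min(f_i,1-f_i)\ge1/(20r)$. Given $\nu$ and $j$, the mean of $f_{\nu_j}$ is $\theta_j$. By concavity of $\min(x,1-x)$ and the third bound, this case has probability at most $0.02$.

Thus $Q(\text{not balanced})\ge0.06$, and (11) gives $\Delta\ge10^{-8}d/r^2$. $\blacksquare$

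**Proof of Theorem 2:** Let $J=\{2,\dots,k\}$, $d=k-1$ and $r=\lfloor c_1\rho\rfloor$, where $c_1$ is a small absolute constant. Choose $C$ so large that $r\ge2$ and $k\ge26$. To each $\nu\in\{0,\dots,r\}^J$ attach the vector with $\beta_1=1$, $\beta_J=\nu/(3\sqrt n)$ and zeros elsewhere.

Suppose that for every $\nu$ some $\lambda$ has stability at least $1-\alpha$, false discovery rate at most $1/4$, and
$$
P(RPE\le10^{-5}dr^2/n)\ge1/2 .
$$
It suffices to derive a contradiction. Fix such a pair $(\nu,\lambda)$. Let $\mathcal A,\mathcal A'$ be independent outputs, and put
$$
\theta_j=P(j\in\mathcal A),\qquad U=\sum_{j\in J}\min(\theta_j,1-\theta_j),\qquad \mathcal A^*=\{j\in J:\theta_j>1/2\}.
$$
Over fixed sets $S\subset J$, the quantity $E|(\mathcal A\cap J)\triangle S|$ has minimum $U$, attained at $\mathcal A^*$.

We bound the three sums in (10). The false discovery constraint gives $P(|\mathcal A'|\le2k)\ge1/2$. On that event, (1) implies
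$$
1-\kappa(\mathcal A,\mathcal A')\ge\frac{|\mathcal A\triangle\mathcal A'|}{4k+|\mathcal A\triangle\mathcal A'|}\ge\frac{|(\mathcal A\triangle\mathcal A')\cap J|}{5k}.
$$
Hence $U\le10k\alpha\le20c_1d/r$.

The false discovery proportion is at least $1/k$ times the number of false selections in $J$. Hence $\sum_{\nu_j=0}\theta_j\le k/4\le0.26d$.

Each omitted variable with $\nu_j=r$ contributes $r^2/(9n)$ to the RPE. With probability at least $1/2$, at most $10^{-4}d$ of them are omitted. So $\mathcal A^*$ omits at most $10^{-4}d+2U$ of them, and $\sum_{\nu_j=r}(1-\theta_j)\le10^{-4}d+3U$.

If $\Psi$ is nested, order $J$ by entry into the path, breaking ties by index. Let $\Psi_i$ return the first $i$ elements, for $0\le i\le d$. Since $\mathcal A\cap J$ is an initial segment, it differs from the output of $\Psi_{|\mathcal A^*|}$ in at most $U$ elements on average. We may therefore use these $k$ rules in place of the whole path, increasing each of the three sums by at most $U$.

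It remains to pass to the model of Lemma 2. For an $n\times d$ standard Gaussian matrix, $P(\|\mathbf X_J\|>\sqrt n+\sqrt d+x)\le e^{-x^2/2}$ (Davidson and Szarek, 2001). Thus $\|\mathbf X_J\|\le3\sqrt n$ except with probability at most $e^{-k/2}$. Given $Y\sim N(\nu,I_d)$, draw $\mathbf X$ independently, and on this event set
$$
\mathbf y=\mathbf x_{(1)}+\frac{\mathbf X_JY}{3\sqrt n}+\zeta,\qquad \zeta\sim N\Big(0,\ I_n-\frac{\mathbf X_J\mathbf X_J^T}{9n}\Big),
$$
where $\mathbf x_{(1)}$ is the first column. This $\mathbf y$ has the correct conditional law. Apply the rule to $(\mathbf X,\mathbf y)$, and return the empty set if the event fails. Each $\theta_j$ changes by at most $e^{-k/2}\le c_1/r$.

For small enough $c_1$, every $\nu$ is now good for one of $N$ rules. Lemma 2 gives $\log N\ge10^{-8}d/r^2$. But $d/r^2\ge\log N/(2c_1^2)$, which is a contradiction for small $c_1$. $\blacksquare$

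**Proof of Theorem 3:** Given $\mathbf X$, $\sqrt n$ times the full least squares estimator is $N(\mu,\hat\Sigma^{-1})$. On the overwhelming event $\|\hat\Sigma^{-1}\|\le4$, add independent $N(0,4I-\hat\Sigma^{-1})$ noise and divide by two. This gives $Y\sim N(\nu,I_p)$ with $\nu=\mu/2$. If the event fails, return the empty set. The event $\mathcal E=\{\|Y-\nu\|_\infty\le\ell\}$ is also overwhelming.

*The case $\alpha\ge k^{-1/2}$.* Use the rules $\{j:|Y_j|>(2i-1)\ell\}$ for $1\le i\le i_0=\min(k,\lceil8\ell/\alpha\rceil)$. On $\mathcal E$, rule $i$ selects a set between $\{j:|\nu_j|>2i\ell\}$ and $\{j:|\nu_j|>2(i-1)\ell\}$. Together with (3), this proves (ii).

Let $n_i=\#\{j:|\nu_j|>2i\ell\}$. Since $1\le n_{i_0}\le n_0\le k$, some $i\le i_0$ has $n_{i-1}\le(1+\alpha/4)n_i$. For that rule, (1) gives $1-\kappa\le\alpha/4$ whenever $\mathcal E$ holds in both runs. This proves (i).

*The case $\alpha<k^{-1/2}$.* Put $L=3\ell+2\sqrt k\,\ell^2$. Let $g(y)$ equal $-\ell$ for $|y|\le3\ell$, equal $\ell$ for $|y|\ge L$, and be linear in $|y|$ in between. Its Lipschitz constant is $1/(\sqrt k\,\ell)$.

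A *seed* assigns a positive number $e_{\mathcal A}$ to each subset $\mathcal A$. Its rule minimizes
$$
\log e_{\mathcal A}-\sum_{j\in\mathcal A}g(Y_j)\quad\text{subject to}\quad\{j:|Y_j|>L+2\ell\}\subset\mathcal A\subset\{j:|Y_j|>\ell\}. \tag{12}
$$
The constraint and (3) give (ii) for every seed. We must find a short list of seeds that gives (i).

For $j\in\mathcal A_T$, let $m_j$ be $Eg(Y_j)$ rounded down to the lattice $-\ell+\mathbb Z/(10k)$. For other $j$, let $m_j=-\ell$. As $\beta$ ranges over $\mathcal B_k$, the vector $m$ takes at most $(p(20k\ell+1))^k\le n^k$ values.

Let $P_m(\mathcal A)\propto\exp(\sum_{j\in\mathcal A}m_j)$ be a probability distribution on subsets. Put $R_{\mathcal A}=e_{\mathcal A}/P_m(\mathcal A)$, and let $\mathcal A_0$ minimize $R_{\mathcal A}$ over all subsets. Say that the seed *suits* $m$ if $\mathcal A_0$ contains every $j$ with $m_j\ge\ell-1$, contains no $j$ with $m_j\le1-\ell$, and
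$$
\sum_{\mathcal A\ne\mathcal A_0}(R_{\mathcal A_0}/R_{\mathcal A})^2\le e^{-2}. \tag{13}
$$

Draw the $e_{\mathcal A}$ as independent standard exponentials. Then $\mathcal A_0\sim P_m$, and $R_{\mathcal A_0}$ is an independent standard exponential. The membership conditions fail with probability at most $ep/n$. Given $\mathcal A_0$ and $R_{\mathcal A_0}$, each other $R_{\mathcal A}$ has density at most $P_m(\mathcal A)$ on $(R_{\mathcal A_0},\infty)$. The sum in (13) thus has conditional mean at most $R_{\mathcal A_0}$.

Restricting to $R_{\mathcal A_0}\le1/20$ and applying Markov's inequality, a random seed suits $m$ with probability at least $1/50$. By a union bound, some fixed list of $\lceil51k\ell\rceil$ seeds contains a seed suiting each possible $m$. These seeds are the tuning values.

Fix $\beta$ and a seed suiting its vector $m$. On $\mathcal E$, if $|Y_j|>L+2\ell$ then $|\nu_j|>L+\ell$, and so $m_j\ge\ell-1$. If $|Y_j|\le\ell$ then $|\nu_j|\le2\ell$, and so $m_j\le1-\ell$. Hence $\mathcal A_0$ is feasible in (12), and it is neither empty nor full. Also $g(Y_j)=m_j$ for every noise variable.

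For $\mathcal A\ne\mathcal A_0$, put $x_{\mathcal A}=\log(R_{\mathcal A}/R_{\mathcal A_0})$, which is at least $1$ by (13). On $\mathcal E$, the set $\mathcal A$ can tie with or beat $\mathcal A_0$ only if
$$
\sum_{j\in\mathcal A_T}\big(1_{\mathcal A}(j)-1_{\mathcal A_0}(j)\big)\big(g(Y_j)-Eg(Y_j)\big)\ge x_{\mathcal A}-0.1 .
$$
The left side is a centered, $(1/\ell)$-Lipschitz function of $Y$. By Gaussian concentration, this has probability at most $\exp(-0.4x_{\mathcal A}^2\ell^2)\le n^{-3}e^{-2x_{\mathcal A}}$ for large $n$. Summing and using (13), the rule returns $\mathcal A_0$ with probability $1-O(n^{-3})$. Its stability is therefore at least $1-\alpha$, which proves (i). $\blacksquare$
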